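# A Short Proof That Running Costs in Consumption Systems Can Be Minimized in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consumption system is a finite graph whose transitions draw non-negative integer amounts of energy from a battery, which is refilled in designated states. A controller must keep within the battery capacity, satisfy a Büchi condition, and spend as little energy per transition as possible in the long run. Brázdil, Klaška, Kučera and Novotný proved that an optimal controller exists and that, with all numbers in binary, polynomial time suffices to compute the optimal value, to decide whether finite memory attains it, and to construct a succinct optimal controller. We give a shorter proof of this theorem. It uses one auxiliary graph, which records only polynomially many battery levels, and one pigeonhole argument, which shows that the other levels are not needed. All parts of the theorem then follow by standard graph algorithms.

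## 1 Introduction

Consider a battery-powered device that has to perform a task again and again. Every step consumes energy, and the battery can be refilled only in certain situations. A natural measure of its running costs is the long-run average consumption per step. *Consumption systems* model such a device by a finite graph with costs on transitions, a set of reload states, and a set of accepting states to be visited infinitely often.

If the battery level is stored in the state, minimizing the running costs becomes a routine question about cycles of least mean cost. However, the capacity is written in binary, so this graph is exponentially large, and optimal cycles can be exponentially long. Brázdil, Klaška, Kučera and Novotný [3] showed that the problem is nevertheless solvable in polynomial time.

**The main result** of this paper is a simpler proof of their main theorem [3, Theorem 6], with the same hypotheses and conclusions. For a consumption system, a capacity and an initial state, the theorem says the following.

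- **(A)** The optimal value is attained, and it can be computed in polynomial time.
- **(B)** One can decide in polynomial time whether finite memory suffices to attain it. Within the same time one can construct an optimal *counting* controller if it does, and an optimal *advancing* controller if it does not.

The proof in [3] first develops algorithms for reachability under a capacity, for admissible states and for zero-cost cycles. It then studies two kinds of optimal reload-simple cycles. Their segments are normalized by minimizing a three-component rank, classified by six-component characteristics, and reassembled in a family of layered graphs.

We replace these stages by a single graph whose vertices are pairs of a state and a battery level. Reachability under a capacity becomes ordinary reachability, admissibility is replaced by strong connectivity, and zero-cost cycles are ordinary loops. The normalization becomes one pigeonhole argument that needs no optimality assumption. The only results we import are polynomial-time algorithms for graph search, shortest paths and minimum ratio cycles. We do not claim a better running time, and we do not reprove the separate theorem of [3] on limit values.

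**Previous and related work.** The closest work is [3], which contains the only earlier proof known to us. We keep several of its ideas: paths of the shape $\gamma\cdot\delta^k\cdot\gamma'$ assembled from cheapest short pieces, the use of minimum ratio cycles, and the implementation of powers by a counter. Visiting accepting states ever more rarely, so that the visits do not affect the mean cost, goes back at least to mean-payoff parity games [4].

Our pigeonhole argument (Lemma 8) adapts the cycle replacement technique of max-plus algebra, due to Nachtigall [10] and to Hartmann and Arguelles [5]; see [9] for a unified account. Representing a long path by iterated cycles is also familiar from other energy models, see e.g. [6]. Our contribution is the graph on few battery levels and the uniform proof that it permits. Games and Markov decision processes with consumption constraints and qualitative objectives are studied in [2] and [1].

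## 2 Preliminaries

We use the model of [3]. All integers are encoded in binary.

**Definition 1.** A *consumption system* $\mathcal C=(S,\to,c,R,F)$ has a finite non-empty set $S$ of states, a transition relation ${\to}\subseteq S\times S$ in which every state has a successor, a non-negative integer cost $c$ on each transition, a set $R\subseteq S$ of *reload* states, and a non-empty set $F\subseteq S$ of *accepting* states.

Paths may repeat states, and a *run* is an infinite path. A finite path $\xi$ has a length $\mathit{len}(\xi)$, which counts transitions, and a total cost $c(\xi)$. If the length is positive, the *mean cost* is $\mathit{MC}(\xi)=c(\xi)/\mathit{len}(\xi)$. For real $\lambda$ we define the *weight*
$$w_\lambda(\xi)=c(\xi)-\lambda\cdot\mathit{len}(\xi).$$
Weight is additive under concatenation, and $\mathit{MC}(\xi)\le\lambda$ iff $w_\lambda(\xi)\le0$. A *cycle* is a path of positive length that ends where it starts. It is *simple* if it has no other repetition.

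A *leg* is a finite path of positive length with no reload state at an inner position. Its two ends are unrestricted. Given a positive integer $\mathit{cap}$, a finite or infinite path is *$\mathit{cap}$-bounded* if every leg that occurs in it as a subpath costs at most $\mathit{cap}$. (Remark 9 covers the variant in which transitions entering $R$ are not charged to the battery.)

A run $\varrho$ is *valid* if it is $\mathit{cap}$-bounded and visits $F$ infinitely often. Its value $\mathit{Val}(\varrho)$ is then the limit superior of the mean costs of its prefixes. All other runs have value $\infty$. The value $\mathit{Val}^{\mathit{cap}}_{\mathcal C}(s)$ of a state $s$ is the infimum of the values of runs from $s$.

**Definition 2.** A *controller* has a set $M$ of memory elements, one of them initial, an update function $\sigma_u:S\times M\to M$, and a next function $\sigma_n:S\times M\to S$ with $q\to\sigma_n(q,m)$. In state $q$ with memory $m$, it changes the memory to $m'=\sigma_u(q,m)$ and moves to $\sigma_n(q,m')$. It is *optimal* for $s$ if its run from $s$ has value $\mathit{Val}^{\mathit{cap}}_{\mathcal C}(s)$. We distinguish three kinds of controllers.

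- A *finite-memory* controller has finite $M$. Its runs are therefore ultimately periodic.
- A *counting* controller is a finite-memory controller that stores a *basic element* from a finite set and a counter, initially $0$. Its decisions depend only on the state, the basic element, and whether the counter is zero. An update selects a new basic element and either keeps the counter, decrements it (if positive), or resets it to a positive constant. The controller is described by the tables of these decisions.
- An *advancing* controller for $s$ is one whose run from $s$ is
$$\alpha\cdot\beta\cdot\gamma\cdot\beta^2\cdot\gamma\cdot\beta^4\cdots\gamma\cdot\beta^{2^i}\cdots,\tag{1}$$
where the cycle $\beta$ does not visit its first state at an inner position. It is described by $\alpha$ and $\gamma$, written out in full, and a counting controller that produces $\beta^\omega$.

We use the classical solution of the *minimum ratio cycle* problem [7, 8]. Let a finite directed graph have at least one cycle, and let each edge have an integer cost and a positive integer length. Then one can compute in polynomial time a simple cycle whose ratio of cost to length is least among all cycles. Loops and parallel edges are allowed, since replacing every edge by two consecutive copies of it removes them.

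## 3 The Result

**Theorem 3** (Brázdil, Klaška, Kučera, Novotný [3]). *For every consumption system $\mathcal C$, capacity $\mathit{cap}$ and state $s$, some controller is optimal for $s$. In time polynomial in the encoding sizes of $\mathcal C$ and $\mathit{cap}$, one can*

1. *compute $\mathit{Val}^{\mathit{cap}}_{\mathcal C}(s)$;*
2. *decide whether some finite-memory controller is optimal for $s$;*
3. *compute an optimal counting controller for $s$ if the answer is yes, and an optimal advancing controller for $s$ if it is no.*

### 3.1 A Proof of Theorem 3

Fix $\mathcal C$, $\mathit{cap}$ and $s$, and put $n=|S|$. The proof has four steps.

1. We build a graph $H$ of polynomial size whose paths describe $\mathit{cap}$-bounded paths of $\mathcal C$.
2. We show that no valid run does better than the cycles of $H$. One lemma needed here is proved in Section 3.2.
3. We obtain the value and an advancing controller from a minimum ratio cycle.
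4. We settle the finite-memory question by computing shortest paths.

**Step 1: the graph.** The *type* of a leg consists of its first state, its last state, its length, and a bit saying whether it visits $F$. Let the *table* $T$ contain one cheapest leg of each type that occurs among the legs of length at most $2n^2$. Thus $|T|\le4n^4$.

The table is computable in polynomial time, by dynamic programming on the length. Indeed, a leg of length $m+1\ge2$ is a leg of length $m$ that ends outside $R$, followed by a transition. Exchanging this prefix for a leg of the same type preserves the type of the whole.

The set of *levels* is
$$E=\bigl(\{0,\mathit{cap}\}\cup\{c(\pi),\ \mathit{cap}-c(\pi)\mid\pi\in T\}\bigr)\cap[0,\mathit{cap}].$$
The vertices of $H$ are the pairs $(q,e)\in S\times E$ such that $e=0$ if $q\in R$. The level $e$ serves as an upper bound on the energy spent since the last reload. For vertices $u=(p,e)$ and $v=(q,e')$, define the *budget*
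$$b(u,v)=\begin{cases}\mathit{cap}-e&\text{if }q\in R,\\ e'-e&\text{otherwise.}\end{cases}$$
For every $\pi\in T$ from $p$ to $q$ with $c(\pi)\le b(u,v)$, the graph $H$ has

- a *plain* edge from $u$ to $v$ labelled $\pi$;
- if $p=q\notin R$ and $c(\pi)>0$, also an *accelerated* edge from $u$ to $v$ labelled $\pi^K$, where $K=\lfloor b(u,v)/c(\pi)\rfloor\ge1$.

We store $\pi^K$ as the pair $(\pi,K)$, so $H$ is computable in polynomial time. Every label is a leg whose cost is within the budget of its edge.

The *trace* of a path in $H$ is the concatenation of its labels, which is a path in $\mathcal C$. For a path in $H$, the words cost, length, mean cost, weight and "visits $F$" refer to its trace. A cycle of $H$ is *good* if it is reachable from $(s,0)$ and visits $F$.

**Lemma 4.** *Every finite or infinite path of $H$ from $(s,0)$ has a $\mathit{cap}$-bounded trace.*

*Proof.* We check by induction that at a vertex $u=(p,e)$, the cost paid since the last visit to $R$ (or since the start) is at most $e$. This holds initially. Along an edge from $u$ to $v=(q,e')$, the amount grows to at most $e+b(u,v)$. If $q\notin R$, this bound equals $e'\le\mathit{cap}$. If $q\in R$, it equals $\mathit{cap}$, and the amount then returns to $0$. ∎

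**Step 2: the lower bound.** The following converse to Lemma 4 is proved in Section 3.2.

**Lemma 5.** *Let $\lambda$ be real, and let $\xi$ be a $\mathit{cap}$-bounded path of positive length from $p$ to $t$. Then $H$ has a non-empty path from $(p,0)$ to some vertex $(t,e)$ whose weight $w_\lambda$ is at most $w_\lambda(\xi)$, and which visits $F$ if $\xi$ does.*

**Lemma 6.** *Let $\varrho$ be a valid run from $s$. For every real $\lambda>\mathit{Val}(\varrho)$, the graph $H$ has a good cycle of mean cost at most $\lambda$. If $\varrho$ is ultimately periodic, this also holds for $\lambda=\mathit{Val}(\varrho)$.*

*Proof.* Suppose first that $\varrho$ visits some $r\in R$ infinitely often. Write $\varrho=\xi\cdot\theta_1\cdot\theta_2\cdots$, where $\xi$ has positive length and each $\theta_i$ is a cycle at $r$ that visits $F$. If $\lambda>\mathit{Val}(\varrho)$, then $\mathit{MC}(\theta_i)\le\lambda$ for some $i$, since otherwise $\mathit{Val}(\varrho)\ge\lambda$. If $\varrho$ is ultimately periodic, we can take all $\theta_i$ equal, and then $\mathit{MC}(\theta_i)=\mathit{Val}(\varrho)$. In both cases $w_\lambda(\theta_i)\le0$. Apply Lemma 5 to $\xi$ and to $\theta_i$. Since $(r,0)$ is the only vertex with state $r$, we obtain a good cycle of weight at most $0$.

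Suppose now that $\varrho$ visits $R$ only finitely often. As $\varrho$ is $\mathit{cap}$-bounded, some suffix avoids $R$ and uses only transitions of cost $0$. This suffix contains a cycle at some $f\in F$, which becomes simple after deleting subcycles. Hence $T$ contains a cycle at $f$ of cost $0$, and this labels a loop at every vertex $(f,e)$. By Lemma 5, one of these vertices is reachable from $(s,0)$. Its loop is a good cycle of mean cost $0\le\lambda$. ∎

Let $H^*$ be the subgraph formed by the edges that lie on good cycles. It consists of those strongly connected components that are reachable from $(s,0)$ and contain an edge visiting $F$, so it can be computed by graph search.

If $H^*$ is empty, then $\mathit{Val}^{\mathit{cap}}_{\mathcal C}(s)=\infty$ by Lemma 6. Every controller is then optimal, and we output a counting controller with one basic element. Otherwise, we compute a simple cycle $B$ of least mean cost $\lambda^*$ in $H^*$. Lemma 6 gives
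$$\mathit{Val}^{\mathit{cap}}_{\mathcal C}(s)\ge\lambda^*.\tag{2}$$

**Step 3: attaining the bound.** We first explain how to turn paths of $H$ into controllers.

**Lemma 7.** *Given a possibly empty path $A$ of $H$ and a cycle $D$ at its last vertex, one can compute in polynomial time a counting controller that produces the trace of $A\cdot D^\omega$.*

*Proof.* List the labels along $A\cdot D$ as $\pi_1^{k_1},\dots,\pi_g^{k_g}$, with $\pi_i\in T$ and $k_i\ge1$. The basic elements are an initial element and the occurrences of transitions in $\pi_1,\dots,\pi_g$. The next function executes the stored transition.

To *enter* $\pi_i$ means to store its first transition and to change the counter from $0$ to $k_i-1$ (by a reset if $k_i>1$). The first update enters $\pi_1$. Later updates advance through the current $\pi_i$ and keep the counter, until its last transition has been executed. At that point, a positive counter is decremented and $\pi_i$ starts again. If the counter is zero, the controller enters the path belonging to the next edge of $A\cdot D^\omega$. Unused table entries are filled arbitrarily. ∎

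Rotate $B$ so that it starts at a vertex with a reload state, if it has one, and call its first vertex $v$. By graph search, find a path $A$ from $(s,0)$ to $v$ and a good cycle $\Gamma$ at $v$, both with polynomially many edges. We may take these edges to be plain, because every accelerated edge has a parallel plain edge that visits the same states. The traces $\alpha$ of $A$ and $\gamma$ of $\Gamma$ then have polynomial length.

Let $\beta$ be the trace of $B$ up to the first return to its initial state, and let $\varrho^*$ be the run (1). We claim that $\mathit{MC}(\beta)=\lambda^*$ and that $\varrho^*$ is $\mathit{cap}$-bounded.

- Suppose $v=(r,0)$ with $r\in R$. The state $r$ occurs in no other vertex and at no inner position of a label. Since $B$ is simple, $\beta$ is the whole trace of $B$. So $\mathit{MC}(\beta)=\lambda^*$, and Lemma 4 applies to $\varrho^*$.
- Otherwise the trace of $B$ avoids $R$. By Lemma 4 applied to $A\cdot B^\omega$, it has cost $0$, so $\mathit{MC}(\beta)=0=\lambda^*$. The run $\alpha\cdot\gamma^\omega$ is $\mathit{cap}$-bounded by Lemma 4, and it remains so when we insert copies of $\beta$ to form $\varrho^*$.

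Since $\gamma$ visits $F$, the run $\varrho^*$ is valid. Its prefix of length $N$ consists of whole copies of $\beta$ and $O(\log N)$ other transitions, so $\mathit{Val}(\varrho^*)=\lambda^*$. Together with (2), this proves
$$\mathit{Val}^{\mathit{cap}}_{\mathcal C}(s)=\lambda^*.$$
A controller that counts its steps can produce $\varrho^*$, and it is an optimal advancing controller.

Its description needs a counting controller for $\beta^\omega$. In the first case, Lemma 7 provides one. In the second, $B$ has cost $0$ and hence only plain edges, so $\beta$ has polynomial length and it suffices to store the position in $\beta$.

**Step 4: finite memory.** No cycle of $H^*$ has negative weight $w_{\lambda^*}$. For each edge of $H^*$ that visits $F$, we can therefore use the Bellman–Ford algorithm to close it into a cycle of least weight in $H^*$, with polynomially many edges. We claim that an optimal finite-memory controller exists iff one of these cycles has weight $0$.

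If such a controller exists, its run is valid, ultimately periodic, and of value $\lambda^*$. Lemma 6 gives a good cycle of weight at most $0$. It lies in $H^*$ and contains an edge visiting $F$. The cycle computed for that edge thus has weight $0$.

Conversely, suppose that a computed cycle $D$ has weight $0$, and find a path $A'$ from $(s,0)$ to its first vertex. The trace of $A'\cdot D^\omega$ is $\mathit{cap}$-bounded by Lemma 4, visits $F$ infinitely often, and has value $\lambda^*$. Lemma 7 yields in polynomial time an optimal counting controller, which has finite memory.

If no computed cycle has weight $0$, we output the advancing controller of Step 3. This proves Theorem 3. ∎

### 3.2 A Proof of Lemma 5

We first show that a long leg can be traded for three entries of the table.

**Lemma 8.** *Let $\eta$ be a leg of length greater than $2n^2$. There are $\gamma,\delta,\gamma'\in T$ and an integer $k\ge0$ such that*

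- *$\delta$ is a cycle at a state $q\notin R$;*
- *$\gamma\cdot\delta^k\cdot\gamma'$ is a path with the same ends and length as $\eta$, and with cost at most $c(\eta)$;*
- *$\gamma\cdot\gamma'$ visits $F$ if $\eta$ does.*

*Proof.* Let $Q\subseteq S\setminus R$ be the set of states at inner positions of $\eta$. There are more than $n$ such positions, so some cycle lies within $Q$. Choose a simple cycle $\delta$ within $Q$ of least mean cost. Let $q$ be its first state and $\ell\le n$ its length. Every cycle within $Q$ decomposes into simple cycles, so its mean cost is at least $\mathit{MC}(\delta)$.

Split $\eta=\gamma\cdot\gamma'$ at an inner occurrence of $q$, and put $k=0$. The three listed properties hold, and $\gamma,\gamma'$ are legs with inner states in $Q$. We shorten these legs while preserving all of this.

Suppose that one of them has length greater than $2n\ell$. Three of its $2n+1$ positions $0,\ell,2\ell,\dots,2n\ell$ carry the same state. They delimit two consecutive cycles within $Q$ whose lengths are multiples of $\ell$. Delete one of the two, choosing so that the remaining one visits $F$ if either did. If the deleted cycle has length $j\ell$, it costs at least $j\ell\cdot\mathit{MC}(\delta)=j\cdot c(\delta)$. Increasing $k$ by $j$ therefore restores the length without exceeding the former cost.

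When no such step applies, $\gamma$, $\delta$ and $\gamma'$ are legs of length at most $2n^2$. Replace each by the entry of $T$ of the same type. ∎

*Proof of Lemma 5.* Cut $\xi$ into legs at its inner visits to $R$. Each reload state $r$ has the single vertex $(r,0)$, so the paths obtained for consecutive legs can be concatenated. It thus suffices to treat one leg $\eta$ from $p$ to $t$ with $c(\eta)\le\mathit{cap}$.

Put $z=(t,0)$ if $t\in R$, and $z=(t,\mathit{cap})$ otherwise. In both cases, the budget from a vertex of level $e$ to $z$ is $\mathit{cap}-e$. If $\mathit{len}(\eta)\le2n^2$, the entry of $T$ of the same type as $\eta$ labels a suitable edge from $(p,0)$ to $z$.

Otherwise take $\gamma,\delta,\gamma',k,q$ from Lemma 8, and put $e=c(\gamma)$ and $e'=\mathit{cap}-c(\gamma')$. Since $c(\eta)\le\mathit{cap}$, we have
$$0\le e\le e+k\cdot c(\delta)\le e'\le\mathit{cap}.\tag{3}$$
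So $e$ and $e'$ are levels, and $H$ has the plain edges
$$(p,0)\xrightarrow{\ \gamma\ }(q,e),\qquad(q,e)\xrightarrow{\ \gamma'\ }z,\qquad(q,e')\xrightarrow{\ \gamma'\ }z.$$

Call $j$ *available* if $\gamma\cdot\delta^j\cdot\gamma'$ is the trace of a path from $(p,0)$ to $z$. The first two edges show that $0$ is available. Some $K\ge k$ is available as well. For $k=0$ we have just seen this, and for $k\ge1$ there are two cases.

- If $c(\delta)=0$, then $\delta$ labels a loop at $(q,e)$, and we take $K=k$.
- If $c(\delta)>0$, then (3) gives an accelerated edge from $(q,e)$ to $(q,e')$ labelled $\delta^K$, where $K=\lfloor(e'-e)/c(\delta)\rfloor\ge k$.

The weight $w_\lambda(\gamma\cdot\delta^j\cdot\gamma')$ is an affine function of $j$, and $0\le k\le K$. Hence for $j=0$ or for $j=K$,
$$w_\lambda(\gamma\cdot\delta^j\cdot\gamma')\le w_\lambda(\gamma\cdot\delta^k\cdot\gamma')\le w_\lambda(\eta).$$
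The corresponding path of $H$ has $\gamma$ and $\gamma'$ among its labels, so it visits $F$ if $\eta$ does. ∎

**Remark 9.** We charge a transition entering $R$ to the battery, as do the introduction and the algorithms of [3]. Read literally, the formal definition of "end cost" in [3] counts such a transition only towards the mean cost. The proof covers this reading too.

For a leg $\pi$, let $d(\pi)$ be its cost, omitting the last transition if that enters $R$. A path is then $\mathit{cap}$-bounded iff all its legs satisfy $d\le\mathit{cap}$. Make the last transition part of the type, and use $d(\pi)$ for $c(\pi)$ in defining the levels and the edges of $H$. Mean costs and weights still use $c$. The induction in Lemma 4 goes through with $d$. The deletions in Lemma 8 never touch the last transition of a leg, and table replacements now preserve it. Hence they do not increase $d$, and (3) holds with $e'=\mathit{cap}-d(\gamma')$. The rest is unchanged.

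## 4 Future work

We chose $H$ to keep the proof short, and it has $O(|S|^5)$ vertices. It would be useful to know how few levels suffice, and whether a pruned graph gives a practical algorithm.

One could also revisit the results of [3, Theorem 7] on growing capacities. The convergence bound $3|S|c_{\max}/(\mathit{cap}-4|S|c_{\max})$ in the arXiv version, where $c_{\max}$ is the largest transition cost, needs a correction because it does not scale with the costs. For example, take $S=\{r,q\}$ and $R=F=\{r\}$, with transitions $r\to q$ and $q\to r$ of cost $200$ and a loop at $q$ of cost $100$. For $\mathit{cap}=1800$ the value is $112.5$ and the limit value is $100$, while the bound on their difference is $6$. This does not affect Theorem 3.
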